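# What a Public Mask Learns: Top-k Sparsified Model Perturbation Follows the Soft-Thresholding Path of the Public Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with client-level differential privacy (DP) often updates only $k$ of the $d$ model coordinates in each round. In the top-$k$ version of Fed-SMP, the server chooses these coordinates afresh by training on a small public dataset, and the clients supply the values. This paper asks how much of the resulting model is determined by the clients. We consider servers that rank coordinates by their distance to a fixed public model, as happens in mean estimation and for any strongly convex loss that is solved accurately. We prove that, outside the current mask, every iterate lies within one step of a soft-thresholded copy of the public model, whatever the clients send. The result tolerates ranking errors as large as the DP noise up to logarithmic factors, and this tolerance is optimal up to such factors. With exact ranking, the noise drives all but $k$ coordinates to the public model almost surely, unless the iterates diverge. In Gaussian mean estimation from a cold start, honest clients with accurate data improve on the public model by at most a constant factor, at every round and noise level. When clients are plentiful and steps are small, the squared error is about $2\log(d/k)$ times *larger* than that of the public model.

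## 1 Introduction

FL lets many edge devices train one model without pooling their data. To hide the participation of each device, the updates are clipped, perturbed with Gaussian noise [2] and summed by secure aggregation [3]. Both the total noise and the communication cost grow with the number of transmitted coordinates, so it is attractive to transmit only a few.

Hu, Guo and Gong [1] proposed Fed-SMP for this purpose. In its most accurate version, the server trains the current model on public data and keeps the $k$ coordinates that moved most. It then discards its own update and asks the clients to update those coordinates. The public data appear to play a minor role, since they only say where to look. Moreover, the mask is recomputed in every round, so the clients should eventually be able to train the whole model.

In this paper, we ask which models such a procedure can actually reach. A coordinate is selected while it is far from the public model and is frozen once it comes close. The clients can move a coordinate, but the public data decide where it stops. We show that this stopping rule determines almost the whole trajectory. Our contributions are as follows.

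- We prove that the iterates follow the soft-thresholding path from the initial model to the public model. Up to one step per coordinate, the clients control only the position on this path and the $k$ coordinates currently in the mask. No assumption is made on the clients' losses or behavior.
- We show that DP noise makes this conclusion robust to errors in the server's ranking, and we determine the tolerable error up to logarithmic factors.
- We prove that, with exact ranking, all but $k$ coordinates converge to the public model unless the iterates diverge. They do so even if the clients send nothing but noise.
- We derive accuracy limits that do not improve with the number of clients. At $k/d=0.005$, arbitrary clients taking small steps can remove at most about 5% of the public model's squared error. A large population of honest clients multiplies it by about 7.5 or more.

Section 2 collects the tools, and Section 3 describes the system. Section 4 states the main results, and Section 5 evaluates their constants and explains their scope. Section 6 discusses related work, and Section 7 concludes. Complete proofs are in the appendices.

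## 2 Preliminaries

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Logarithms are natural.

**Definition 1 (Public Path).** For $\lambda\ge0$, let $\operatorname{trunc}_\lambda$ project each coordinate onto $[-\lambda,\lambda]$, and let $\operatorname{soft}_\lambda(x)=x-\operatorname{trunc}_\lambda(x)$. The public path from an initial model $\theta^0$ to a public model $b$ is
$$P_\lambda:=\theta^0+\operatorname{soft}_\lambda(b-\theta^0)=b+\operatorname{trunc}_\lambda(\theta^0-b),\qquad\lambda\ge0 .$$

The path equals $\theta^0$ for large $\lambda$ and ends at $P_0=b$. The server can compute all of it without contacting a client.

**Lemma 1 (DKW Inequality [5]).** Let $F_d$ be the empirical distribution function of $d$ independent samples from $F$. With probability at least $1-\beta$, $\sup_x|F_d(x)-F(x)|\le\sqrt{\log(2/\beta)/(2d)}$.

**Lemma 2 (Ville's Inequality).** A nonnegative supermartingale starting at $1$ ever reaches $x>0$ with probability at most $1/x$. In particular, if a martingale with $W^0=0$ has conditionally Gaussian increments of variance at most $s^2$, then $\Pr[\max_{t\le T}|W^t|\ge N]\le2e^{-N^2/(2Ts^2)}$.

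## 3 System Modeling and Problem Formulation

### 3.1 Fed-SMP with a Public Mask

Fix $1\le k<d$, and let $p=k/d$ be the compression ratio. Round $t$ of the top-$k$ algorithm of [1] has three stages.

1. The server takes $\tau_p$ gradient steps on its public loss $f_p$, starting from the global model $\theta^t$. Let $\Delta_p^t$ be $\theta^t$ minus the end point. The mask $S_t$ consists of the $k$ largest entries of $|\Delta_p^t|$, with ties broken arbitrarily.
2. Each of $r$ sampled clients restricts its update to $S_t$ and clips it to norm $C$. It adds Gaussian noise of variance $C^2\sigma^2/r$ to each coordinate in $S_t$.
3. The server applies the average of these messages.

The global model therefore evolves as
$$\theta_j^{t+1}=\begin{cases}\theta_j^t+v_j^t+sZ_j^t,& j\in S_t,\\ \theta_j^t,& j\notin S_t,\end{cases}\qquad s:=\frac{C\sigma}{r}.\tag{1}$$
Here $v^t$ is supported on $S_t$, $\|v^t\|_2\le C$, and $Z^t\sim\mathcal N(0,I_d)$. We call a coordinate *active* if it is in the mask and *frozen* otherwise. In a run of $T$ rounds, $S_T$ is the mask that the server would select next.

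### 3.2 Client Model

Let $\mathcal F_t$ contain all datasets and everything that happens up to the choice of $S_t$ and $v^t$. The noise $Z^t$ is independent of $\mathcal F_t$ and is $\mathcal F_{t+1}$-measurable. Unless stated otherwise, $v^t$ is *arbitrary* subject to the constraints above. The clients may have nonconvex losses, may collude, and may know the true parameter.

## 4 Main Theoretical Results

We use one assumption on the server and, in the last two theorems only, one on the clients.

**Assumption 1 (Fixed Public Model).** There are an $\mathcal F_0$-measurable vector $b$, a tolerance $\rho\ge0$ and scalars $c_t>0$ such that $\|c_t\Delta_p^t-(\theta^t-b)\|_\infty\le\rho$ in every round.

In mean estimation, full gradient descent with step size in $(0,1]$ gives $\rho=0$ for every $\tau_p$, with $b$ the public sample mean. If $f_p$ is $\mu$-strongly convex and $L$-smooth with minimizer $b$, gradient descent with step size $1/L$ gives
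$$\rho\le(1-\mu/L)^{\tau_p}\max_t\|\theta^t-b\|_2 .$$
A small tolerance thus costs only $L/\mu$ times a logarithmic number of server steps. Mini-batch noise at the server counts toward $\rho$.

If the assumption holds only with probability $1-\beta'$, our finite-horizon results hold with $\beta'$ added to the failure probability. To see this, switch to exact ranking at the first violation.

**Assumption 2 (Honest Clients).** There are a target $a\in\mathbb R^d$ and constants $\gamma<1$ and $\kappa\ge0$ such that $v_j^t=-\gamma_t(\theta_j^t-a_j^t)$ for $j\in S_t$, where $0\le\gamma_t\le\gamma$ and $\|a^t-a\|_\infty\le\kappa$.

This holds when client $i$ takes $\tau$ gradient steps of size $\eta_l\in(0,1)$ on $\frac12\|\theta-a_i\|_2^2$. Then $\gamma=1-(1-\eta_l)^\tau$, and $a^t$ is a weighted average of the $a_i$, with weights set by sampling and clipping. So $\kappa=\max_i\|a_i-a\|_\infty$ works for every clipping threshold.

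Throughout, we write
$$u^t:=\theta^t-b,\qquad M_t:=\max_{j\notin S_t}|u_j^t|,\qquad\lambda_t:=\min_{t'\le t}M_{t'} .$$

**Lemma 3 (Ranking).** Under Assumption 1, $|u_j^t|\le|u_i^t|+2\rho$ whenever $i\in S_t$ and $j\notin S_t$. If $\rho=0$, then $M_t$ is nonincreasing.

*Proof.* The first claim follows from $|[\Delta_p^t]_j|\le|[\Delta_p^t]_i|$. If $\rho=0$, then $M_t$ is the $(k+1)$-th largest entry of $|u^t|$. The $d-k$ frozen entries are still at most $M_t$ after the round, so $M_{t+1}\le M_t$. ∎

### 4.1 Trajectory Analysis

For a horizon $T\ge1$ and a failure probability $\beta\in(0,1)$, let
$$\Lambda:=\log\frac{4kT^2}{\beta},\qquad \ell:=\max_{t<T}\|v^t\|_\infty+2s\sqrt\Lambda\;\le\;C+2s\sqrt\Lambda .$$
The quantity $\ell$ is essentially the size of one step of one coordinate.

**Theorem 1 (Trajectory of Fed-SMP).** Let Assumption 1 hold with $\rho\le s/(150\Lambda^{3/2})$. For arbitrary clients, with probability at least $1-\beta$,
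$$\big|\theta_j^t-[P_{\lambda_t}]_j\big|\le\ell\qquad\text{for all }t\le T\text{ and all }j\notin S_t .$$

*Proof sketch.* If $M_t$ never increases, a coordinate freezes on first entering $(-M_t,M_t)$, so it rests within one step of the end point it came from. With ranking errors, $M_t$ can rise by $2\rho$ per round. To rise, however, an active coordinate must land in a narrow window just above the frozen ones. Gaussian noise makes it more likely to land below them. We show that the expected number of coordinates freezing above a level halves each time the level rises by $4\rho$. See Appendix A. ∎

The horizon enters only through a logarithm. At resolution $\ell$, every iterate is a point of the public path plus a $k$-sparse correction, so recomputing the mask does not let the clients' corrections accumulate. If training starts at $\theta^0=b$, the path is a single point, and at most $k$ coordinates are ever simultaneously more than $\ell$ from $b$.

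The next result shows that the tolerance is optimal up to a factor $O(\Lambda^2)$.

**Theorem 2 (Sharpness of the Tolerance).** Let $\zeta>0$ satisfy $\zeta\ge s\sqrt{2\Lambda}$. Suppose that $\theta^0=b$, $\rho\ge2\zeta$ and $C\ge2\sqrt k\,\zeta$. For every $a$ with $\lceil d/k\rceil\,\lceil\|a-b\|_\infty/\zeta\rceil\le T$, there are vectors $\Delta_p^t$ satisfying Assumption 1 and client updates such that $\|\theta^T-a\|_\infty\le\zeta$ with probability at least $1-\beta$.

*Proof.* See Appendix B. ∎

When $s=0$, every positive $\rho$ makes every target reachable. The robustness in Theorem 1 is therefore due to the DP noise.

### 4.2 Convergence Analysis

The noise also determines where on the path the algorithm ends.

**Theorem 3 (Convergence to the Public Model).** Let $\rho=0$ and $s>0$, and run the algorithm indefinitely with arbitrary clients. Almost surely, at least one of the following holds:

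1. $\max_{j\notin S_t}|\theta_j^t-b_j|\to0$;
2. the mask is eventually constant, and all $k$ of its coordinates diverge in absolute value.

If $v^t\equiv0$, the first alternative holds almost surely.

*Proof.* See Appendix C. ∎

The last statement concerns clients who use no data. The server keeps perturbing the coordinates that disagree with $b$ and stops when they happen to agree. Progress of the frozen coordinates is therefore no evidence that private data were used.

### 4.3 Accuracy Analysis

Let $a$ be the true parameter, and let $a$ and $\theta^0$ be deterministic. Our reference model is $b\sim\mathcal N(a,\nu^2I_d)$. It arises with $\nu^2=1/m$ when $b$ averages $m$ public samples from $\mathcal N(a,I_d)$, so there is no distribution shift. The public model has mean squared error $d\nu^2$. Define
$$z_p:=\Phi^{-1}(1-p/2),\qquad R(p):=1-p-2z_p\varphi(z_p),\qquad Q(p):=(1-2p)z_{2p}^2+R(2p).$$
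For $W\sim\mathcal N(0,1)$, we have $R(p)=\mathbb E[W^2;|W|\le z_p]$. Also let
$$\varsigma_j:=\operatorname{sign}(\theta_j^0-a_j),\qquad\xi_j:=\varsigma_j(a_j-b_j).$$

**Theorem 4 (Arbitrary Clients).** In the setting of Theorem 1, let $b\sim\mathcal N(a,\nu^2I_d)$ and $\min_j|\theta_j^0-a_j|\ge z_p\nu$. With probability at least $1-2\beta$,
$$\min_{t\le T}\frac{\|\theta^t-a\|_2}{\sqrt d}\ \ge\ \nu\Big(R(p)-z_p^2\sqrt{2\log(2/\beta)/d}\Big)_+^{1/2}-\ell .$$

*Proof.* See Appendix D. ∎

Since $R(p)\to1$ as $p\to0$, small steps and strong compression leave almost all of the public error in place. For honest clients, a constant fraction remains without any restriction on $\ell$.

**Theorem 5 (Honest Clients, Any Noise Level).** Let Assumptions 1 and 2 hold with $\rho=0$ and $\kappa\le(1-\gamma)\nu/8$. Suppose that $b\sim\mathcal N(a,\nu^2I_d)$, $\min_j|\theta_j^0-a_j|\ge\nu$ and $p\le1/50$. There is an absolute constant $c>0$ such that, for every $s\ge0$ and every $C$, with probability at least $1-3e^{-cd}$,
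$$\inf_{t\ge0}\|\theta^t-a\|_2^2\ \ge\ \frac{(1-\gamma)^2}{400}\,d\nu^2 .$$

*Proof.* See Appendix E. ∎

Thus no number of clients, privacy budget or stopping rule improves on the public rate $d/m$. When the noise is small, the outcome is worse than the public model.

**Theorem 6 (Honest Clients, Small Noise).** Let Assumptions 1 and 2 hold, and fix $b$. Let $\lambda^*$ be the $(k+1)$-th largest of the $\xi_j$, and suppose that $\min_j|\theta_j^0-a_j|\ge2\lambda^*>0$. Put $\alpha:=2\rho+2\kappa+4s\sqrt{2T\log(2d/\beta)}$.

(a) With probability at least $1-\beta$, for all $t\le T$ and all $j$ with $|\xi_j|<\lambda^*-\alpha$,
$$|\theta_j^t-a_j|\ge(1-\gamma)(\lambda^*-\xi_j)-\alpha .$$

(b) If $s=\rho=\kappa=0$ and $\inf_t\gamma_t>0$, then $\lim_t\|\theta^t-a\|_2^2\le\sum_j(\lambda^{**}-\xi_j)^2$, where $\lambda^{**}$ is the $k$-th largest of the $|\xi_j|$.

**Corollary 1.** Let Assumptions 1 and 2 hold with $b\sim\mathcal N(a,\nu^2I_d)$. Fix $p<1/2$ and let $d\to\infty$, with $\min_j|\theta_j^0-a_j|\ge3z_{2p}\nu$ and $\alpha=o(\nu)$. With probability at least $1-\beta-o(1)$,
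$$\min_{t\le T}\frac{\|\theta^t-a\|_2^2}{d\nu^2}\ge(1-\gamma)^2Q(p)-o(1).$$
In the setting of (b), the limit of this ratio as $t\to\infty$ is at most $1+z_p^2+o(1)$ with probability tending to one.

*Proof.* See Appendix F for both statements. ∎

Both $Q(p)$ and $1+z_p^2$ equal $(2+o(1))\log(1/p)$ as $p\to0$, so the bounds match for small steps. For fixed $T$, $C$ and $\sigma$, the noise $s$ vanishes as $r$ grows, so this is the regime of many clients. Part (a) also tolerates ranking errors comparable to the statistical error $\nu$. The mechanism is that the coordinates where the public model is most wrong occupy the mask, because the clients hold them at their correct values.

Theorem 6 also shows that the top-$k$ part of [1, Theorem 2] needs a further hypothesis. For identical clients with exact gradients, inactive clipping and no noise, that bound gives an average squared gradient norm of $O(1/T)$. In the same setting, Theorem 6 bounds the gradient $\theta^t-a$ away from zero for all $t$. The proof in [1] treats the public mask as the top-$k$ set of the clients' average update. Drawing the public data from the clients' distribution does not justify this step.

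## 5 Performance Evaluation

The table evaluates our formulas; it does not report experiments. Each entry is a squared error divided by that of the public model, in the limit of large $d$, small steps and small noise. The ratios $0.005$, $0.01$ and $0.05$ are those that performed best for top-$k$ in [1].

| Compression ratio $p$ | Arbitrary clients: lower bound $R(p)$ | Honest clients: lower bound $Q(p)$ | Honest clients, noiseless limit: upper bound $1+z_p^2$ |
|---|---|---|---|
| 0.001 | 0.99 | 10.51 | 11.83 |
| 0.005 | 0.95 | 7.48 | 8.88 |
| 0.01 | 0.92 | 6.16 | 7.63 |
| 0.05 | 0.72 | 3.00 | 4.84 |

The loss comes from the ranking rule. In the setting of Theorem 6(b), any mask sequence that selects every coordinate infinitely often converges to $a$. Random masks have this property, as does reserving part of the mask for a cyclic sweep.

Our bounds concern the iterates, and a server could extract more from the full transcript. Assumption 1 need not hold for the neural networks in [1], where the end point of the public run depends on its start. It can also fail for short public runs. Appendix G extends the trajectory theorem to runs of any length when $f_p$ is separable. Short runs on non-separable losses are not covered.

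## 6 Related Work

Kerkouche et al. [4] select a top-$k$ mask from public data once, so their clients train $k$ coordinates by design. Fed-SMP [1] recomputes the mask, and Theorem 1 shows that this adds only a movement along the public path. Other methods select the support from private data [6], [7]. The convergence bound of Zhang and Xie [6] allows changing masks and controls the gradient on the selected coordinates. It does not determine the frozen ones, which are our subject. Minimax lower bounds for learning with public and private data [8], [9] apply to all private algorithms and vanish as the private sample grows. Ours apply to one selection rule and persist without privacy constraints.

Nutini et al. [10] analyze greedy coordinate descent with additive errors in the ranking. They observe that a persistent error can make the method select the same wrong coordinate repeatedly. Theorem 6 quantifies this effect for blocks ranked by a public sample. It is also known that small greedy steps on a loss trace its Lasso path under suitable conditions [11], [12]. In that literature, the loss that selects a coordinate also sets the direction of its step. In Theorem 1, the steps are arbitrary and noisy, and the ranking may be adversarially perturbed.

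Repeatedly resampling the worst-ranked entries is the mechanism of the Bak–Sneppen model [13] and of rank-driven Markov processes. Grinfeld, Knight and Wade [14, Proposition 2.1] show that replacing the entry of a given rank by an independent uniform variable makes all other entries degenerate. Our proof of Theorem 3 uses the same counting function, with steps that may depend on the whole history. We are not aware of an earlier version of the perturbed-ranking estimate in Lemma 5, or of an earlier link between these processes and private sparsification.

## 7 Conclusions

We have characterized the trajectory of Fed-SMP when its mask ranks coordinates by their distance to a public model. Up to one step and $k$ coordinates, the algorithm soft-thresholds that model, and its DP noise stabilizes this behavior. In mean estimation, it cannot beat the rate of the public sample and can lose a logarithmic factor to it. Training on the public data alone is therefore a necessary baseline for such methods. It remains open to describe the reachable models when the public run is short and the loss couples the coordinates strongly.

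## Appendix A: Proof of Theorem 1

### A.1 Notations

Let $z=\sqrt{2\Lambda}$, and note that $\Lambda\ge\log4$. Call round $t$ *regular* if $|Z_i^t|\le z$ for all $i\in S_t$. The probability that one of the $T$ rounds is irregular is at most $2kTe^{-\Lambda}\le\beta/2$.

The coordinates in $I_t=S_t\setminus S_{t+1}$ *freeze* after round $t$, and those in $O_t=S_{t+1}\setminus S_t$ *thaw*. We have $|I_t|=|O_t|$, and $u_j^{t+1}=u_j^t$ for $j\in O_t$.

### A.2 Useful Lemmas

**Lemma 4.** Suppose that no coordinate moves by more than $D$ in one round, and that $M_{t'}\le M_t+\omega$ for all $t\le t'\le T$. Then $|u_j^t-\operatorname{trunc}_{\lambda_t}(u_j^0)|\le D+4\rho+\omega$ for all $t\le T$ and $j\notin S_t$.

*Proof.* Put $\lambda=\lambda_t$ and $\underline\lambda=\lambda-2\rho$. We have $|u_j^t|\le M_t\le\lambda+\omega$. By Lemma 3, coordinate $j$ can move before time $t$ only when $|u_j|\ge\underline\lambda$. By symmetry, assume $u_j^0\ge0$.

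If $u_j^0<\underline\lambda$, the coordinate never moves and the error is zero. If $2\underline\lambda\le D$, the error is at most $2\lambda+\omega\le D+4\rho+\omega$.

In the remaining case, $u_j^0\ge\underline\lambda>D/2$. We claim that $u_j\ge\underline\lambda-D$ up to time $t$. Such a value exceeds $-\underline\lambda$, so it can change only if it is at least $\underline\lambda$, and it then falls by at most $D$. The claim follows by induction. Hence $u_j^t\in[\underline\lambda-D,\lambda+\omega]$, while $\operatorname{trunc}_\lambda(u_j^0)\in[\underline\lambda,\lambda]$. ∎

**Lemma 5.** Let $s>0$, $\chi=s/(2z)$ and $J=\lceil\Lambda/\log2\rceil$, and suppose that $(4J+2)\rho\le\chi/5$. With probability at least $1-\beta$, all rounds are regular and $M_{t'}\le M_t+\chi+4J\rho$ for all $t\le t'\le T$.

*Proof.* Fix $t_0<T$. Define the $\mathcal F_{t_0}$-measurable levels
$$L_q=\max\{M_{t_0},\chi\}+4\rho q,\qquad q=0,\dots,J .$$

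*Step 1: a Gaussian comparison.* For every $x_0$, a variable $V\sim\mathcal N(x_0,s^2)$ satisfies
$$\Pr\big[L_0<|V|\le L_0+\chi/5,\ |V-x_0|\le sz\big]\le\tfrac12\Pr\big[|V|\le L_0\big].\tag{2}$$
Indeed, take $x\in(L_0,L_0+\chi/5]$ with $|x-x_0|\le sz$, and take $y\in[L_0-\chi,L_0]$. Then $|x-y|\le0.6s/z$. The density at $x$ is therefore at most $e^{0.6+0.18/z^2}<5/2$ times the density at $y$. The second interval is five times as long as the first and lies in $[0,L_0]$. Adding the symmetric bound on the negative axis gives (2).

*Step 2: counting.* For $t_0\le t<T$, let $\mathcal A_t\in\mathcal F_t$ be the event that rounds $t_0,\dots,t-1$ are regular and $M_{t_0},\dots,M_t\le L_J$. Define
$$X_t(q)=\#\{i\in I_t:|u_i^{t+1}|>L_q,\ |Z_i^t|\le z\},\qquad Y_t(q)=\#\{j\in O_t:|u_j^t|>L_q\}.$$
Let $X(q)=\sum_t\mathbf 1_{\mathcal A_t}X_t(q)$ and $Y(q)=\sum_t\mathbf 1_{\mathcal A_t}Y_t(q)$.

No frozen coordinate exceeds $L_q$ at time $t_0$. So each thawing counted in $Y(q)$ is preceded by a freezing of the same coordinate at the same value, in a regular round $t'\ge t_0$ on which $\mathcal A_{t'}$ holds. Distinct thawings give distinct freezings. Hence
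$$Y(q)\le X(q).\tag{3}$$

*Step 3: one round.* Fix $q<J$, condition on $\mathcal F_t$, and assume $\mathcal A_t$. Let
$$H=\{j\notin S_t:|u_j^t|>L_q+2\rho\},\qquad G=\{i\in S_t:|u_i^{t+1}|\le L_0\}.$$
The set $H$ is $\mathcal F_t$-measurable.

First, we show that $Y_t(q)\ge\min\{|G|,|H|\}$. This is clear if all of $H$ thaws. Otherwise, some member of $H$ stays frozen, and Lemma 3 shows that every member of $S_{t+1}$ has magnitude above $L_q$ at time $t+1$. Then $G\subseteq I_t$ and $Y_t(q)=|O_t|=|I_t|\ge|G|$.

Second, suppose that $i$ is counted in $X_t(q+1)$. By Lemma 3, every member of $S_{t+1}$ has magnitude above $L_q+2\rho$ at time $t+1$. Hence $G\cup\{i\}\subseteq I_t$ and $O_t\subseteq H$, which gives $|G\setminus\{i\}|<|H|$. Comparing $i$ with any member of the nonempty set $O_t$ also gives
$$L_0<|u_i^{t+1}|\le M_t+2\rho\le L_0+(4J+2)\rho\le L_0+\chi/5 .$$

Given $\mathcal F_t$, the values $u_i^{t+1}$ for $i\in S_t$ are independent Gaussians of variance $s^2$. By (2), with all probabilities conditional on $\mathcal F_t$,
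$$\begin{aligned}\mathbb E\,X_t(q+1)&\le\frac12\sum_{i\in S_t}\Pr[i\in G]\,\Pr\big[|G\setminus\{i\}|<|H|\big]\\&=\frac12\,\mathbb E\big[|G|\,\mathbf 1\{|G|\le|H|\}\big]\le\frac12\,\mathbb E\,Y_t(q).\end{aligned}$$

*Step 4: conclusion.* Summing over $t$ and using (3) gives $\mathbb EX(q+1)\le\frac12\mathbb EX(q)$. Since $X(0)\le kT$,
$$\Pr[X(J)\ge1]\le kT2^{-J}\le\frac{\beta}{4T}.$$
If all rounds are regular and $M_t$ exceeds $L_J$ at some time after $t_0$, then the first such time is caused by a freezing counted in $X(J)$. Also $L_J\le M_{t_0}+\chi+4J\rho$. A union bound over $t_0$ and over the irregular rounds completes the proof. ∎

### A.3 Detailed Proof

If $s=0$, then $\rho=0$, and Lemmas 3 and 4 give the result with $\omega=0$.

Let $s>0$. Since $\Lambda\ge\log4$, we have $4J+2\le10.2\Lambda$. The bound on $\rho$ then gives $(4J+2)\rho\le s/(10z)=\chi/5$. On the event of Lemma 5, apply Lemma 4 with $D=\max_t\|v^t\|_\infty+sz$ and $\omega=\chi+4J\rho$. We have
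$$4\rho+\omega\le1.4\chi=0.7s/z\qquad\text{and}\qquad z+0.7/z\le2\sqrt\Lambda .$$
The error is therefore at most $\ell$. ∎

## Appendix B: Proof of Theorem 2

Let $e=a-b$. We maintain a nominal vector $w$, initially zero, with $\|u^t-w\|_\infty\le\zeta$. Phase $q=1,2,\dots$ lasts $\lceil d/k\rceil$ rounds and moves $w$ from $\operatorname{trunc}_{(q-1)\zeta}(e)$ to $\operatorname{trunc}_{q\zeta}(e)$.

Let $K_q=\{j:|e_j|>(q-1)\zeta\}$. If $|K_q|\ge k$, the masks of the phase are $k$-subsets of $K_q$ that cover it. Otherwise, each mask is a set of $k$ largest entries of $|e|$, which contains $K_q$.

On the mask, the clients send $v_j=\operatorname{trunc}_{q\zeta}(e_j)-u_j^t$, and we set $w_j=\operatorname{trunc}_{q\zeta}(e_j)$. Then $|v_j|\le2\zeta$, so $\|v\|_2\le C$. In a regular round, the bound $\|u-w\|_\infty\le\zeta$ is preserved.

It remains to realize these masks. Take $i$ in the mask and $j$ outside it. In the first case, $|w_i|\ge(q-1)\zeta$ and $|w_j|\le q\zeta$. In the second case, $|w_j|=|e_j|\le\min\{|e_i|,(q-1)\zeta\}\le|w_i|$. In both cases,
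$$|u_j^t|\le|u_i^t|+3\zeta<|u_i^t|+2\rho .$$
Obtain $\Delta_p^t$ from $u^t$ by increasing the magnitudes on the mask by $\rho$ and applying $\operatorname{soft}_\rho$ elsewhere. This vector satisfies Assumption 1 and selects the desired mask.

After an irregular round, use exact ranking and $v^t=0$. With probability at least $1-\beta$, no round is irregular, and $w=e$ after $\lceil\|e\|_\infty/\zeta\rceil$ phases. ∎

## Appendix C: Proof of Theorem 3

Fix $\lambda>0$ and $B<\infty$. Let $N_t=\#\{j:|u_j^t|\le\lambda\}$, and define
$$\mathcal E_t=\Big\{M_t>\lambda,\ \min_{i\in S_t}|u_i^t|\le B\Big\}\in\mathcal F_t .$$
By Lemma 3, the rounds with $M_t>\lambda$ form an initial segment. In these rounds, the coordinates counted by $N_t$ are frozen, so $N_t$ does not decrease. On $\mathcal E_t$, it increases with conditional probability at least
$$\pi:=\inf_{|x|\le B+C}\Pr\big[|\mathcal N(x,s^2)|\le\lambda\big]>0 .$$
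It can increase at most $d$ times, so $\sum_t\Pr[\mathcal E_t]\le d/\pi$. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_t$ occur, simultaneously for all rational $\lambda$ and $B$.

Thus, if $M_t\not\to0$, then $\min_{i\in S_t}|u_i^t|\to\infty$. A coordinate that has just thawed has magnitude at most $M_0$, so the mask is eventually constant. This is the second alternative.

If $v^t\equiv0$, that alternative would force $|\sum_{t'<t}Z_i^{t'}|\to\infty$ for some $i$. This has probability zero, because the Gaussian random walk is recurrent. ∎

## Appendix D: Proof of Theorem 4

Let $c=z_p\nu$ and $y=P_\lambda-a$. The number $\varsigma_jy_j$ is the projection of $|\theta_j^0-a_j|\ge c$ onto $[-\xi_j-\lambda,-\xi_j+\lambda]$. It therefore equals $\lambda-\xi_j$ or is at least $c$.

Put $\phi_\lambda(x)=\min\{(\lambda-x)^2,c^2\}$. For every set $S$ of size $k$,
$$\sum_{j\notin S}y_j^2\ \ge\ \sum_{j=1}^d\phi_\lambda(\xi_j)-kc^2 .\tag{4}$$
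The $\xi_j$ are independent $\mathcal N(0,\nu^2)$ variables. Among intervals of a given length, the centered one has the largest Gaussian probability. Hence
$$\mathbb E\phi_\lambda(\xi_j)\ge\mathbb E\phi_0(\xi_j)=\nu^2R(p)+pc^2 .$$
Each $\phi_\lambda$ has total variation $2c^2$. Integration by parts and Lemma 1 show that, with probability at least $1-\beta$, simultaneously for all $\lambda$,
$$\frac1d\sum_j\phi_\lambda(\xi_j)\ge\nu^2R(p)+pc^2-c^2\sqrt{2\log(2/\beta)/d}.$$
Insert this into (4) with $\lambda=\lambda_t$ and $S=S_t$. By Theorem 1, the restrictions of $\theta^t$ and $P_{\lambda_t}$ to the frozen coordinates differ by at most $\ell\sqrt d$ in norm. The triangle inequality completes the proof. ∎

## Appendix E: Proof of Theorem 5

Let $e=a-b$, so that $\theta^t-a=u^t-e$. Define
$$K=\{j:|e_j|\ge2\nu\},\qquad U=\{j:|e_j|\le\nu/2\}.$$
A coordinate belongs to these sets with probabilities above $0.045$ and $0.38$, respectively. By Hoeffding's inequality, $|K|\ge0.04d$ and $|U|\ge d/3$ except with probability $2e^{-cd}$. Condition on such a $b$. Let $t^*\le\infty$ be the first time at which $M_t<1.5\nu$.

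*Times $t\ge t^*$.* By Lemma 3, $M_t<1.5\nu$. At least $0.04d-k\ge0.02d$ coordinates of $K$ are frozen, and each has error at least $\nu/2$. So $\|\theta^t-a\|_2^2\ge d\nu^2/200$.

*Times $t<t^*$.* Coordinates in the interval $\mathcal I=(-1.5\nu,1.5\nu)$ are frozen. Put $w=(1-\gamma)\nu/8$. For $j\in U$, let $\mathcal B_j=[e_j-w,e_j+w]\subset\mathcal I$, and note that $u_j^0\notin\mathcal B_j$.

Call an update of $j\in U$ a *hit* if it lands in $\mathcal B_j$, and a *miss* if it lands in $\mathcal I\setminus\mathcal B_j$. Each coordinate has at most one hit or miss before $t^*$.

An active $j\in U$ satisfies $|u_j^t-e_j|\ge\nu$. By Assumption 2, the conditional mean of $u_j^{t+1}$ is at distance at least $(1-\gamma)\nu-\kappa\ge7w$ from $e_j$. By symmetry, suppose that it lies to the right. The interval $(e_j+w,e_j+7w]$ is contained in $\mathcal I\setminus\mathcal B_j$ and is three times as long as $\mathcal B_j$. The Gaussian density on it is at least the density anywhere in $\mathcal B_j$. Hence $\Pr[\text{hit}\mid\mathcal F_t]\le\frac13\Pr[\text{miss}\mid\mathcal F_t]$. This also holds when $s=0$, since hits are then impossible.

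Let $H_t$ and $H_t'$ count the hits and misses in rounds before $\min\{t,t^*\}$. Updates in one round are conditionally independent, so $2^{H_t}(2/3)^{H_t'}$ is a supermartingale. Since $H_t+H_t'\le|U|$, it is at least $(4/3)^{|U|/2}$ whenever $H_t\ge|U|/2$. By Lemma 2, this ever happens with probability at most $(3/4)^{d/6}$.

Otherwise, at every time $t<t^*$, at least $d/6$ coordinates of $U$ have error above $w$. Then
$$\|\theta^t-a\|_2^2\ge\frac{dw^2}{6}=\frac{(1-\gamma)^2d\nu^2}{384}.\qquad∎$$

## Appendix F: Proof of Theorem 6 and Corollary 1

Let $x_j^t=\varsigma_j(\theta_j^t-a_j)$. Then $x_j^0\ge2\lambda^*$ and $\varsigma_ju_j^t=x_j^t+\xi_j$.

*Part (a).* Define
$$W_j^t=s\varsigma_j\sum_{t'<t}Z_j^{t'}\mathbf 1\{j\in S_{t'}\},\qquad N=s\sqrt{2T\log(2d/\beta)} .$$
By Lemma 2, $|W_j^t|\le N$ for all $j$ and all $t\le T$ with probability at least $1-\beta$. Work on this event, and put $\iota=\kappa+2N$, so that $\alpha=2\iota+2\rho$.

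When $j$ is active, $y_j=x_j-W_j$ satisfies
$$y_j^{t+1}=(1-\gamma_t)y_j^t+\gamma_t\big(\varsigma_j(a_j^t-a_j)-W_j^t\big).$$
By induction, $y_j^t\ge-\kappa-N$. Hence $\varsigma_ju_j^t\ge\xi_j-\iota$ for all $j$ and $t$.

At all times, then, at least $k+1$ coordinates have $|u_j^t|\ge\lambda^*-\iota$. One of them is frozen, so Lemma 3 shows that every active coordinate has magnitude at least $\lambda^*-\iota-2\rho$.

Now let $|\xi_j|<\lambda^*-\alpha$. If $j$ has not been updated before time $t$, then $x_j^t\ge2\lambda^*\ge\lambda^*-\xi_j$. Otherwise, let $t'$ be the round of its last update. We have $\varsigma_ju_j^{t'}\ge\xi_j-\iota>-(\lambda^*-\iota-2\rho)$. Since $j$ is active, it follows that $\varsigma_ju_j^{t'}\ge\lambda^*-\iota-2\rho$. Equivalently,
$$x_j^{t'}\ge\lambda^*-\xi_j-\iota-2\rho>0 .$$
The noise of a single round is at most $2N$. Therefore
$$x_j^t\ge(1-\gamma)x_j^{t'}-\iota\ge(1-\gamma)(\lambda^*-\xi_j)-\alpha .$$

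*Part (b).* Each $x_j^t$ is now nonnegative and nonincreasing, and $M_t$ decreases to a limit $M_\infty$. A coordinate that is selected infinitely often has $x_j^t\to0$, and hence $|\xi_j|\ge M_\infty$. There are at least $k$ such coordinates, so $M_\infty\le\lambda^{**}$. Every other coordinate is eventually frozen, and its limit satisfies $0\le x_j\le M_\infty-\xi_j\le\lambda^{**}-\xi_j$. Summing the squares proves (b).

*Corollary 1.* The variables $\xi_j/\nu$ are independent standard normals. So $\lambda^*/\nu\to z_{2p}$ and $\lambda^{**}/\nu\to z_p$ in probability, and the hypothesis of Theorem 6 holds with probability tending to one. Square the bound in (a), sum over $j$ and divide by $d\nu^2$. By Lemma 1, the result converges in probability to
$$(1-\gamma)^2\,\mathbb E\big[(z_{2p}-W)^2;\,|W|<z_{2p}\big]=(1-\gamma)^2Q(p).$$
By the law of large numbers, the normalized bound in (b) converges to $\mathbb E(z_p-W)^2=1+z_p^2$. ∎

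## Appendix G: Separable Public Losses

The following statement does not use Assumption 1.

**Proposition 1.** Let $f_p(\theta)=\sum_jf_{p,j}(\theta_j)$ be strongly convex and $L$-smooth. Let the server take any number $\tau_p\ge1$ of full gradient steps of size $\eta\in(0,1/L]$, so that $[\Delta_p^t]_j=\psi_j(\theta_j^t)$ for fixed functions $\psi_j$. Put $\bar M_t=\max_{j\notin S_t}|\psi_j(\theta_j^t)|$, and suppose that no coordinate moves by more than $D$ in one round.

Then, for arbitrary clients, $\bar M_t$ is nonincreasing, and each frozen $\theta_j^t$ is within $D$ of the projection of $\theta_j^0$ onto $\{x:|\psi_j(x)|\le\bar M_t\}$. For $\tau_p=1$, the vector of these projections is the Lasso solution
$$\arg\min_\theta\ f_p(\theta)+\frac{\bar M_t}{\eta}\,\|\theta-\theta^0\|_1 .$$

*Proof.* In each coordinate, a gradient step is a nondecreasing strict contraction. So $\psi_j$ is a continuous, strictly increasing bijection of $\mathbb R$, and the set in question is an interval $[x^-,x^+]$. Monotonicity of $\bar M_t$ follows as in Lemma 3. Consequently, coordinate $j$ cannot move before time $t$ while it lies in $(x^-,x^+)$.

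If $\theta_j^0\in(x^-,x^+)$, there is nothing to prove. Otherwise, assume by symmetry that $\theta_j^0\ge x^+$. Since $j$ is frozen at time $t$, we have $\theta_j^t\in[x^-,x^+]$, which suffices when $x^+-x^-\le D$. When $x^+-x^->D$, the induction in Lemma 4 gives $\theta_j^t\ge x^+-D$.

For $\tau_p=1$, we have $\psi_j=\eta f_{p,j}'$, and the projections satisfy the optimality conditions of the Lasso problem. ∎
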